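# When do multivariate M-quantiles determine the distribution? A sharp moment threshold and invisible covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconditional regression for multivariate quantiles, M-quantiles and expectiles is meant to describe how covariates act on the whole distribution of a response in $\mathbb R^p$, $p\ge2$. We ask whether a covariate can change that distribution without moving any of these functionals. Within a broad class of positive densities, we prove that a distribution is determined by its expectiles if and only if every point of $\mathbb R^p$ is one of them. This condition fails whenever the moment of order $1+1/p$ is finite. The exponent is sharp: a spherical Student distribution with $\nu>1$ degrees of freedom is determined exactly when $\nu\le1+1/p$. Under finite variance, the contours of all levels stay in one fixed ball. For every value of Huber's tuning constant, quantiles included, we construct a Gaussian response and a dependent covariate whose partial effects vanish at every level and in every direction.

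*Keywords:* Heavy Tails, Identification, Multivariate Expectiles, RIF Regression, Unconditional Partial Effect

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is more informative than mean regression because the quantiles of a scalar response, taken over all levels, determine its distribution. Expectiles have the same property (Newey and Powell, 1987). The Recentered Influence Function (RIF) regression of Firpo et al. (2009) inherits it: if the regression function is constant at every level, the response is independent of the covariates.

Merlo et al. (2023) extend RIF regression to vector responses. They use the multivariate M-quantiles of Breckling et al. (2001) and Kokic et al. (2002), which range from quantiles to expectiles as a tuning constant varies. These functionals were designed to stay inside the convex hull of the data, which geometric quantiles fail to do (Girard and Stupfler, 2017). Merlo et al. state that the contours approach that hull as the level tends to zero, and they interpret their partial effects as covering the entire distribution. It is therefore natural to ask whether the univariate guarantee survives. If all these effects vanish, is the covariate irrelevant?

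The corresponding question has been studied for other notions of multivariate quantile. Geometric quantiles determine the distribution (Koltchinskii, 1997), and Konen (2025) recovers it through a linear equation that is local in odd dimensions and nonlocal in even ones. Halfspace depth determines the distribution when its contours are smooth (Kong and Zuo, 2010), but not in general (Nagy, 2021). Konen and Paindaveine (2022) analyze extreme spatial quantiles for general convex losses. None of these results covers the functionals considered here, whose rank map is nonlinear in the distribution. Daouia and Paindaveine (2019) observe that their outer regions can be nonconvex, but we know of no identification result for them, positive or negative.

Our main contribution is a necessary and sufficient condition for identification from expectiles, together with the sharp moment exponent $1+1/p$ at which it fails. Only very heavy-tailed distributions can satisfy it. We also show that under finite variance the contours remain bounded even when the convex hull does not. Finally, we prove that no fixed tuning constant yields a family of M-quantiles that characterizes distributions.

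Section 2 fixes the notation and Section 3 states the results. Section 4 applies them to RIF regression, and Section 5 describes what remains open. Proofs are collected in the Supplementary Materials.

## 2 Notation and preliminary results

Let $Y$ have distribution $F$ on $\mathbb R^p$, with $p\ge2$. We write $|\cdot|$ for the Euclidean norm and $D_\rho=\{\theta:|\theta|<\rho\}$. For a tuning constant $0<c<\infty$ put $\psi_c(t)=\min(t/c,1)$. Quantiles correspond to $\psi_0(t)=1$. Expectiles correspond to $\psi_\infty(t)=t$, and for them we consider only distributions with a finite mean. Huber's multidimensional function is $\Psi_c(r)=\psi_c(|r|)r/|r|$, with $\Psi_c(0)=0$.

An M-quantile of level $\tau$ in the unit direction $u$ is a solution $\theta$ of

$$\int\{1-(1-2\tau)\cos\varphi\}\,\Psi_c(y-\theta)\,dF(y)=0,\tag{1}$$

where $\varphi$ is the angle between $y-\theta$ and $u$. This is the weight with $\delta=1$ that Merlo et al. (2023) adopt. (In the second branch of their displayed weight, we read $1+\cos\varphi$ for $1-\cos\varphi$, as their univariate reduction requires.)

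We denote the set of solutions by $\Theta^c_{\tau,u}(F)$, so uniqueness is never assumed. We allow $\tau\in[0,1/2]$, which includes the limiting contour $\tau=0$.

Set $r=\theta-y$, $s=r/|r|$ and $v=(2\tau-1)u$, with $s=0$ when $r=0$. Then (1) is equivalent to

$$a_F(\theta)=B_F(\theta)v,\qquad a_F(\theta)=\int\psi_c(|r|)\,s\,dF,\qquad B_F(\theta)=\int\psi_c(|r|)\,ss^\top dF.\tag{2}$$

Both $a_F$ and $B_F$ are linear in $F$, and we use the same notation for signed densities. If no hyperplane carries $F$, then $B_F$ is positive definite and we define the *rank map*

$$V_F(\theta)=B_F(\theta)^{-1}a_F(\theta).$$

A point $\theta$ is an M-quantile exactly when $|V_F(\theta)|\le1$, and its index is then $v=V_F(\theta)$.

For expectiles, $a_F(\theta)=\theta-\mathbb E Y$ and $B_F$ has kernel $rr^\top/|r|$. We repeatedly use

$$\nabla^2\frac{|r|^3}{3}=\frac{rr^\top}{|r|}+|r|I,\qquad \Delta\frac{|r|^3}{3}=(p+1)|r|.\tag{3}$$

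For $c=\infty$ and a signed density $\mu$ with finite third absolute moment, this gives

$$B_\mu=\nabla^2\phi_\mu-\frac{\Delta\phi_\mu}{p+1}I,\qquad \phi_\mu(\theta)=\frac13\int|\theta-y|^3\mu(y)\,dy.\tag{4}$$

For a given $c$, a *twin* of $F$ is a distribution $G\ne F$ with $\Theta^c_{\tau,u}(G)=\Theta^c_{\tau,u}(F)$ for all $\tau$ and $u$. We say that $F$ is *determined* if it has no twin. When $F$ has density $f$, a function $\mu$ is a *null perturbation* if, for all sufficiently small $|\epsilon|$, $f+\epsilon\mu$ is a probability density with the same sets $\Theta^c_{\tau,u}$ as $F$.

## 3 Methodology

The results draw on the following conditions.

- **(A1)** $F$ has a density $f$, and $\mathbb E|Y|<\infty$.
- **(A2)** $f$ is continuous and everywhere positive.
- **(A3)** $\mathbb E|Y|^2<\infty$.
- **(A4)** Either $p$ is odd, or A3 holds, or $f(y)\ge C(1+|y|)^{-N}$ for some $C,N>0$.

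Conditions A2 and A4 serve to keep perturbed densities nonnegative. All nondegenerate Gaussian and Student distributions satisfy both.

### 3.1 Distributions with finite variance

We begin by bounding the contours, uniformly in the level and the tuning constant.

**Theorem 1.** *Suppose that A3 holds and that no line carries $F$. There is $\rho<\infty$ such that*

$$\Theta^c_{\tau,u}(G)\subset D_\rho\qquad\text{for all }c\in[0,\infty],\ \tau\in[0,1/2],\ |u|=1,$$

*for every distribution $G$ with $F/2\le G\le2F$ as measures. Almost surely, the same inclusion holds for the empirical distributions of an i.i.d. sequence from $F$, for all large sample sizes.*

*Proof.* Section S1. ∎

For a Gaussian sample the convex hull eventually contains every ball, while the contours stay in $D_\rho$. Hence the contours do not in general approach the hull as $\tau\to0$.

Mass outside $D_\rho$ still enters equation (1), so bounded contours do not by themselves imply a loss of information. The next result shows that information is in fact lost.

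**Theorem 2.** *Suppose that A1–A3 hold, and let $\rho$ be as in Theorem 1.*

*(i) There is an infinite-dimensional space of smooth, compactly supported functions that are null perturbations for all $c\in[3\rho,\infty]$ simultaneously. Some of them change the covariance matrix by a nonzero multiple of $I$.*

*(ii) If $f$ is also smooth and spherically symmetric about the origin, there is an infinite-dimensional space of smooth, compactly supported null perturbations for $c=0$.*

*Proof.* Section S2. ∎

Multiplying $Y$ and $c$ by a common factor multiplies all M-quantiles by that factor. Thus $\mathcal N(0,\sigma^2I)$ has twins for any prescribed $c\in[0,\infty]$, provided $\sigma$ is small enough. For $c=0$ and $c=\infty$ there is no restriction on $\sigma$. The construction in (i) adapts the classical nonuniqueness example for the interior problem of tomography (Natterer, 1986, Chapter VI).

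### 3.2 Identification from expectiles

For expectiles we can say exactly when twins exist, without symmetry or a finite variance.

**Theorem 3.** *Let $c=\infty$ and suppose that A1 holds.*

*(i) If $G$ has a finite mean and $a_G=B_GV_F$ on $\mathbb R^p$, then $G=F$. In particular, $F$ is determined if $|V_F|\le1$ everywhere.*

*(ii) If A2 and A4 also hold and $|V_F(\theta)|>1$ for some $\theta$, then $F$ has an infinite-dimensional space of null perturbations.*

*Proof.* Section S3. ∎

Part (i) shows that the full rank map characterizes $F$. Any loss of information therefore comes from the restriction $|v|\le1$. This restriction keeps the weights in (1) nonnegative, which is the mechanism that confines the solutions to the convex hull.

It remains to decide which distributions satisfy $|V_F|\le1$.

**Theorem 4.** *Let $c=\infty$ and suppose that A1 holds.*

*(i) If $\mathbb E|Y|^{1+1/p}<\infty$, then $|V_F(\theta)|>1$ for some $\theta$.*

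*(ii) If $f$ is spherically symmetric about the origin and $|y|^{p+1+1/p}f(y)$ is nondecreasing in $|y|$, then $|V_F|<1$ everywhere.*

*Proof.* Section S4. ∎

**Corollary 1.** *No distribution satisfying A1, A2, A4 and $\mathbb E|Y|^{1+1/p}<\infty$ is determined by its expectiles. The spherical Student distribution with $\nu>1$ degrees of freedom is determined by its expectiles, among all distributions with a finite mean, if and only if*

$$\nu\le1+\frac1p.$$

*Proof.* The first claim combines Theorems 3(ii) and 4(i). The Student density is proportional to $(\nu+|y|^2)^{-(\nu+p)/2}$. Its moment of order $1+1/p$ is finite when $\nu>1+1/p$. Otherwise it satisfies the hypothesis of Theorem 4(ii), and Theorem 3(i) applies. ∎

For a bivariate response the threshold is $\nu=3/2$. Since the inequality in Theorem 4(ii) is strict, the corollary is unchanged if the level $\tau=0$ is excluded.

## 4 Application

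### 4.1 Invisible covariates

Let $F$ be the marginal distribution of $Y$, and let $F_x$ be its conditional distribution given $X=x$. The RIF of Merlo et al. (2023) is $\theta$ plus $M^{-1}$ times the integrand of (1), where $M$ is minus the Jacobian of the left side of (1). Whenever $M$ is invertible,

$$\mathbb E[RIF(Y;\theta)\mid X=x]=\theta-M^{-1}\{a_{F_x}(\theta)-B_{F_x}(\theta)v\}.\tag{5}$$

Call $X$ *invisible* if the term in braces vanishes almost surely for every $\tau$, every $u$ and every $\theta\in\Theta^c_{\tau,u}(F)$. All RIF regression functions are then constant. Every unconditional partial effect is zero, whether the regression is specified linearly or nonparametrically.

**Corollary 2.** *Let $c=\infty$ and suppose that A1, A2 and A4 hold. There is a pair $(Y,X)$ with $Y\sim F$, and with $X$ invisible but not independent of $Y$, if and only if $|V_F|>1$ somewhere. Such pairs also exist in both settings of Theorem 2.*

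*Proof.* Let $\mu\ne0$ be a null perturbation. Take a nondegenerate scalar $X$ and a bounded, strictly increasing function $\lambda$ with $\mathbb E\lambda(X)=0$. For small $\epsilon>0$, give $Y$ the conditional density $f+\epsilon\lambda(x)\mu$. Its marginal distribution is $F$, and every $F_x$ has the same M-quantiles as $F$.

Conversely, suppose that $|V_F|\le1$ and that $X$ is invisible. For almost every $x$, the identity $a_{F_x}=B_{F_x}V_F$ holds on a countable dense set, and hence everywhere by continuity. Theorem 3(i) gives $F_x=F$. ∎

By Theorem 2(i), the conditional variance of every component of $Y$ can be strictly increasing in an invisible covariate. Separate univariate quantile RIF regressions would detect such a covariate.

### 4.2 Two separated groups with identical expectiles

Twins need not be close to each other. Let $p=3$, let $X$ be binary, and let $Y$ be spherically symmetric within each group, with the following radial distributions.

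| Group | Radii | Probabilities | Mean radius | Mean inverse radius |
|---|---|---|---|---|
| $X=0$ | $1,\ 5/3$ | $1/4,\ 3/4$ | $3/2$ | $7/10$ |
| $X=1$ | $5/4,\ 2$ | $2/3,\ 1/3$ | $3/2$ | $7/10$ |

The two supports are disjoint, so one observation of $Y$ reveals $X$. Nevertheless, Section S5 shows that both groups, and every mixture of them, have the unique expectiles

$$\theta_{\tau,u}=-\frac{\zeta}{1+\sqrt{1-49\zeta^2/75}}\,u,\qquad\zeta=1-2\tau.\tag{6}$$

Group membership is therefore invisible. The outermost contour has radius about $0.63$ and encloses no probability, although the convex hull of the pooled support is the ball of radius $2$.

## 5 Conclusions

The multivariate M-quantiles used in unconditional regression do not characterize distributions, so vanishing partial effects do not imply independence. Under A1, A2 and A4, expectiles determine a distribution exactly when their contours cover $\mathbb R^p$. This requires an infinite moment of order $1+1/p$, and the Student family shows that the exponent cannot be lowered.

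Our results for finite $c$ are less complete. They establish nonidentification for each tuning constant, but do not classify the distributions that are determined. In particular, they leave open nonspherical distributions at $c=0$, and positive values of $c$ that are small relative to the scale of the data. We also do not know whether A4 can be dropped in even dimensions, and we have not treated the weights with $\delta\ne1$ of Kokic et al. (2002).

## SUPPLEMENTARY MATERIALS

### S1 Proof of Theorem 1

Choose three noncollinear points of the support of $F$. There is $d>0$ such that every line is at distance at least $2d$ from one of them. The balls of radius $d$ around these points each have $F$-mass at least some $\kappa>0$, and all lie in some $D_R$.

Let $G$ give each ball mass at least $\kappa/2$. Suppose that $\theta\in\Theta^c_{\tau,u}(G)$ with $t=|\theta|\ge2R$, and put $n=\theta/t$. By (2),

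$$\int(1-v^\top s)\,\psi_c(|r|)\,n^\top s\,dG=0.\tag{7}$$

One of the balls is at distance at least $d$ from the line $L=\theta+\mathbb Ru$. On that ball $t/2\le n^\top r\le|r|\le3t/2$, and

$$1-v^\top s\ge1-|u^\top s|\ge\frac{1-(u^\top s)^2}{2}=\frac{\operatorname{dist}(y,L)^2}{2|r|^2}\ge\frac{2d^2}{9t^2}.$$

The ball therefore contributes at least $\kappa d^2\psi_c(t/2)/(27t^2)$ to (7).

The integrand of (7) can be negative only when $n^\top y>t$. In that case $|y|>t$ and $|r|\le2|y|$. Since $\psi_c$ is nondecreasing and $\psi_c(z)/z$ is nonincreasing, the absolute value of the integrand is then at most

$$2\psi_c(2|y|)\le8\psi_c(t/2)\frac{|y|}{t}\le8\psi_c(t/2)\frac{|y|^2}{t^2}.$$

Consequently (7) forces

$$\int_{|y|>t}|y|^2\,dG\ge\frac{\kappa d^2}{216}.\tag{8}$$

Choose $\rho\ge2R$ with $\int_{|y|>\rho}|y|^2dF<\kappa d^2/432$. If $F/2\le G\le2F$, then (8) fails for every $t\ge\rho$. The same holds for empirical distributions by the strong law of large numbers, applied to the three masses and to the tail integral at $\rho$. ∎

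### S2 Proof of Theorem 2

Suppose that $\mu\in C_c^\infty$ has integral zero. By A2, the distribution $G$ with density $f+\epsilon\mu$ satisfies $F/2\le G\le2F$ for small $|\epsilon|$. By Theorem 1, neither $F$ nor $G$ has an M-quantile outside $D_\rho$. It thus suffices to arrange

$$a_\mu=B_\mu V_F\quad\text{on }D_\rho,\tag{9}$$

because then $V_G=V_F$ there.

**(i)** Let $h$ be a smooth, real, even function on $\mathbb R$, supported in $\{\rho\le|t|\le2\rho\}$, with

$$\int h(t)\,dt=\int|t|h(t)\,dt=0.$$

Define $\mu$ by its Fourier transform $\widehat\mu(\xi)=\widehat h(|\xi|)$. As $\widehat h$ is even and entire, $\widehat\mu$ extends to an entire function on $\mathbb C^p$. The extension is bounded by $Ce^{2\rho|\operatorname{Im}\xi|}$ and decreases rapidly on $\mathbb R^p$. By the Paley–Wiener–Schwartz theorem, $\mu$ is smooth and supported in $\overline D_{2\rho}$.

The function $\mu$ is real and radial, and its projection on every unit vector has density $h$. Its integral and first moments vanish, so $a_\mu=0$ when $c=\infty$. For $|z|<\rho$,

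$$\int|z-t|^3h(t)\,dt=\int|t|^3h(t)\,dt+3z^2\int|t|h(t)\,dt,$$

which does not depend on $z$. Now $|r|^3$ is a constant multiple of the average of $|\omega^\top r|^3$ over unit vectors $\omega$. Hence $\phi_\mu$ is constant on $D_\rho$, and (4) gives $B_\mu=0$ there.

If $3\rho\le c<\infty$, then $|\theta-y|<c$ for $\theta\in D_\rho$ and $y\in\operatorname{supp}\mu$. On $D_\rho$, the functions $a_\mu$ and $B_\mu$ are then their expectile versions divided by $c$, so they vanish too. This proves (9).

The admissible functions $h$ form an infinite-dimensional space, and $h\mapsto\mu$ is injective. The covariance matrix changes by $\epsilon\{\int t^2h(t)\,dt\}I$. This can be nonzero because $1,t,t^2$ are linearly independent on $[\rho,2\rho]$.

**(ii)** Let $c=0$. Split each of the kernels $s$ and $ss^\top$ into a compactly supported part and a smooth part with bounded derivatives. Since $f$ is smooth, this shows that $V=V_F$ is smooth. The map $V$ is also equivariant under orthogonal transformations. For $\mu\in C_c^\infty$, define

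$$P\mu=\operatorname{div}(a_\mu-B_\mu V)=(p-1)\,\mu*\frac1{|r|}-(p-1)V^\top\Big(\mu*\frac r{|r|^2}\Big)-\sum_{i,j}(\partial_iV_j)\,(\mu*s_is_j).$$

The kernels are homogeneous of degrees $-1$, $-1$ and $0$, and are smooth away from the origin. Thus $P$ is a classical pseudodifferential operator of order $1-p$, and it commutes with orthogonal transformations.

The first term has principal symbol $C_p|\xi|^{1-p}$ with $C_p>0$. The second has a purely imaginary principal symbol, since its kernel is real and odd. The third has order $-p$. Hence $P$ is elliptic.

An elliptic operator has a properly supported parametrix (Hörmander, 1985, Section 18.1). That is, there is $Q:C_c^\infty\to C_c^\infty$ with $PQ=I+S$, where $S$ has a smooth kernel. Let $\Pi$ denote averaging over the orthogonal group. For radial $z\in C_c^\infty(D_{2\rho})$ put $\mu_z=\Pi Qz$, so that

$$P\mu_z=z+\Pi Sz.$$

Fix a radial $\chi\in C_c^\infty(D_{2\rho})$ equal to one on $D_\rho$. The operator $\chi\Pi S$ is compact on the radial subspace of $L^2(D_{2\rho})$, so the range of $I+\chi\Pi S$ has finite codimension. The radial functions $z$ with

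$$z+\chi\Pi Sz\in C_c^\infty(\{\rho<|y|<2\rho\})$$

therefore form an infinite-dimensional space. Each such $z$ lies in $C_c^\infty(D_{2\rho})$ and satisfies $P\mu_z=0$ on $D_\rho$.

If $\mu_z=0$, then $z+\Pi Sz=0$ on $D_{2\rho}$. By compactness, this confines $z$ to a finite-dimensional space. So the functions $\mu_z$ form an infinite-dimensional space, and this remains true after we impose $\int\mu_z=0$.

For each such $\mu$, the smooth field $a_\mu-B_\mu V$ is radial and has zero divergence on $D_\rho$. Its flux through every centered sphere in $D_\rho$ is zero, so the field vanishes there. This is (9). ∎

### S3 Proof of Theorem 3

**(i)** Translate so that $\mathbb EY=0$. Write $V=V_F$ and $J_{lj}=\partial_jV_l$. Since $V(0)=0$, the hypothesis gives $a_G(0)=0$, so $G$ also has mean zero. Thus $a_G=a_F$, and the symmetric matrix field $A=B_G-B_F$ satisfies

$$AV=0.\tag{10}$$

We show that $A=0$ by following the integral curves of $V$.

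*Regularity.* The kernel $rr^\top/|r|$ is Lipschitz, and is $C^1$ away from zero. Hence $A$ is Lipschitz, and it can be differentiated under the integral at every point that is not an atom of $G$. Since $F$ has no atoms, $B_F$ and $V(\theta)=B_F(\theta)^{-1}\theta$ are $C^1$. The matrix $J(0)=B_F(0)^{-1}$ is positive definite. Dividing $A(tx)V(tx)=0$ by $t$ and letting $t\to0$ gives $A(0)J(0)x=0$ for all $x$. Therefore $A(0)=0$.

*An energy identity.* Put $g=\operatorname{tr}A$ and $H=A+gI$. By (3),

$$H=\int\nabla^2(|r|^3/3)\,d(G-F),$$

so $\partial_lH_{ij}$ is symmetric in all three indices away from the atoms of $G$. Differentiating (10) gives $\sum_l(\partial_jA_{il})V_l=-(AJ)_{ij}$. Substituting $\partial_jA_{il}=\partial_lH_{ij}-\delta_{il}\,\partial_jg$, we obtain

$$(V^\top\nabla)H_{ij}-V_i\,\partial_jg=-(AJ)_{ij}.$$

Multiply by $A_{ij}$ and sum over $i$ and $j$. The second term disappears by (10). With $\mathcal E=\operatorname{tr}(A^2)+g^2$, the result is

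$$(V^\top\nabla)\mathcal E=-2\operatorname{tr}(AJA).\tag{11}$$

*Integration along the flow.* Fix $\theta\ne0$ and solve $\dot\gamma=-V(\gamma)$ with $\gamma(0)=\theta$. We have

$$\frac d{dt}|\gamma|^2=-2\gamma^\top B_F(\gamma)^{-1}\gamma,$$

and $B_F$ is bounded on compact sets. So $\gamma$ exists for all $t\ge0$, and $|\gamma(t)|$ decreases strictly to zero. In particular, $\gamma$ meets the atoms of $G$ at no more than countably many times.

The function $e(t)=\mathcal E(\gamma(t))$ is nonnegative and locally Lipschitz, and tends to $\mathcal E(0)=0$. By (11), $\dot e=2\operatorname{tr}(AJA)$ almost everywhere. For $t$ beyond some $T$, the symmetric part of $J(\gamma(t))$ is positive definite, so $\dot e\ge0$. This forces $e=0$ on $[T,\infty)$. On $[0,T]$ we have $|\dot e|\le Ce$, and Gronwall's inequality gives $e(0)=0$.

Hence $A=0$ everywhere. Taking the trace yields $\int|\theta-y|\,d(G-F)(y)=0$ for all $\theta$, and therefore

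$$\iint|x-y|\,d(G-F)(x)\,d(G-F)(y)=0.$$

For distributions with finite means, this double integral vanishes only when $G=F$ (Baringhaus and Franz, 2004).

Finally, suppose that $|V_F|\le1$. Every $\theta$ is then an expectile of $F$ with index $V_F(\theta)$. Any distribution with the same expectiles satisfies $a_G=B_GV_F$, and so equals $F$.

**(ii)** Under A3 the claim follows from Theorem 2(i). In the other two cases of A4, let $O=\{|V_F|>1\}$, which is open and nonempty. For $\chi\in C_c^\infty(O)$ and a fixed integer $j\ge0$, put

$$\mu_0=(-\Delta)^{(p-1)/2}\chi,\qquad\mu=\Delta^{j+2}\mu_0.$$

Both functions are smooth, and for odd $p$ they have compact support. For even $p$, away from the support of $\chi$, the function $\mu_0$ is a constant multiple of $\chi*|r|^{1-2p}$. It follows that $\partial^\alpha\mu_0(y)=O(|y|^{1-2p-|\alpha|})$. In either case, A2 and A4 allow us to fix $j$ so that $\mu/f$ is bounded for every $\chi$.

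The decay justifies integration by parts. First, $\mu$ has zero integral and zero first moments, so $a_\mu=0$. Second, $\Delta^2(|r|^3/3)=(p^2-1)/|r|$, and $1/|r|$ has Fourier transform proportional to $|\xi|^{1-p}$. Therefore

$$\phi_\mu=(p^2-1)\,\frac1{|r|}*\Delta^j\mu_0=C\,\Delta^j\chi.$$

By (4), $B_\mu$ vanishes outside $\operatorname{supp}\chi$.

For small $|\epsilon|$, let $G$ be the distribution with density $f+\epsilon\mu$. Outside $\operatorname{supp}\chi$ we have $V_G=V_F$. On the compact set $\operatorname{supp}\chi\subset O$, both rank maps have norm greater than one once $|\epsilon|$ is small enough. So $F$ and $G$ have the same expectiles. The map $\chi\mapsto\mu$ is linear and injective, which completes the proof. ∎

### S4 Proof of Theorem 4

Fix a unit vector $e$, set $r=tn-e$, and let $\langle\cdot\rangle$ denote the average over unit vectors $n$. Define

$$b(t)=\Big\langle\frac{(n^\top r)^2}{|r|}\Big\rangle,\qquad m(t)=\langle|r|\rangle,\qquad W(t)=\langle|r|\,n^\top r\rangle.$$

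None of these depends on $e$. Direct differentiation, and the divergence theorem for the $C^1$ field $w(r)=|r|r$, give

$$W'=b+m,\qquad(t^{p-1}W)'=(p+1)t^{p-1}m.\tag{12}$$

Put $k(t)=b(t)-t$ and $U(t)=W(t)-t^2$. The function $k$ is bounded, because $rr^\top/|r|$ is Lipschitz. Eliminating $m$ from (12) gives

$$(p+1)k=pU'-(p-1)U/t.$$

Since $U(t)=O(t)$ at zero, integration yields

$$K(T):=\int_0^Tt^{1/p-1}k(t)\,dt=\frac p{p+1}\,T^{1/p-1}U(T).\tag{13}$$

We claim that $U$ is bounded, and is positive for $t>0$. Averaging the expressions for $e$ and $-e$ gives

$$2U(t)=\big\langle n^\top\{w(tn+e)+w(tn-e)-2w(tn)\}\big\rangle,$$

which is bounded because $w$ has a Lipschitz derivative. For positivity, let $x=n^\top e$ and $q(z)=z\sqrt{z^2+1-x^2}$. When $|x|<1$ we have $q'(z)>2|z|$, so

$$2W(t)=\langle q(x+t)-q(x-t)\rangle>\Big\langle\int_{x-t}^{x+t}2|z|\,dz\Big\rangle\ge2t^2.$$

This proves the claim. As $p\ge2$, it follows from (13) that $K$ is positive and bounded on $(0,\infty)$, and that $K(T)\to0$ as $T\to\infty$.

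Now translate so that $\mathbb EY=0$. By homogeneity,

$$\beta(t):=\langle n^\top B_F(tn)n\rangle-t=\mathbb E\big[\,|Y|\,k(t/|Y|)\big].\tag{14}$$

**(i)** Fubini's theorem gives

$$\int_0^Tt^{1/p-1}\beta(t)\,dt=\mathbb E\big[\,|Y|^{1+1/p}K(T/|Y|)\big].$$

The right side is positive, and by dominated convergence it tends to zero as $T\to\infty$. Hence $\beta(t)<0$ for some $t>0$, and then $n^\top B_F(tn)n<t$ for some $n$. By the Cauchy–Schwarz inequality,

$$|V_F(tn)|\ge t\,n^\top B_F(tn)^{-1}n\ge\frac t{n^\top B_F(tn)n}>1.$$

**(ii)** By spherical symmetry, $n$ is an eigenvector of $B_F(tn)$ with eigenvalue $t+\beta(t)$. Thus

$$V_F(tn)=\frac t{t+\beta(t)}\,n,\tag{15}$$

and it suffices to prove that $\beta>0$.

Write the density of $|Y|$ as $z^{-2-1/p}\ell(z)$. By hypothesis $\ell$ is nondecreasing, and integrability forces $\ell(0+)=0$. So $d\ell$ is a nonzero positive measure on $(0,\infty)$. Fubini's theorem applies because $k$ is bounded and $\mathbb E|Y|<\infty$. For every $t>0$ it gives

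$$\beta(t)=\int_0^\infty\!\!\int_\sigma^\infty k(t/z)\,z^{-1-1/p}\,dz\,d\ell(\sigma)=t^{-1/p}\int_0^\infty K(t/\sigma)\,d\ell(\sigma)>0.\qquad∎$$

### S5 Derivation of (6)

For $p=3$, the variable $n^\top e$ is uniform on $[-1,1]$. Hence $m(t)=1+t^2/3$ for $t\le1$, and $m(t)=t+1/(3t)$ for $t\ge1$. From (12),

$$k(t)=\frac13-t+\frac{7t^2}{15}\quad(t\le1),\qquad k(t)=-\frac1{3t}+\frac2{15t^3}\quad(t\ge1).$$

In particular, $k<0$ on $[1/2,\infty)$.

Formulas (14) and (15) do not require a density. For a spherical distribution carried by $\{1\le|y|\le2\}$, they show that no expectile has norm $t\ge1$. For $t<1$ they give

$$t+\beta(t)=\frac13\,\mathbb E|Y|+\frac7{15}\,t^2\,\mathbb E|Y|^{-1}.$$

For both groups of Section 4.2, and for their mixtures, this equals $1/2+49t^2/150$. The expectile is therefore $-tu$, where $t\in[0,1)$ solves $t=\zeta(1/2+49t^2/150)$. This equation has exactly one root in $[0,1)$, which is the one in (6). ∎
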